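\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{TP-TR: Transported Priors and the Minimax Complexity of Finding
Stationary Points from Noisy Function Values in Dimension $n\ge 27$}
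\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model-based derivative-free method can carry its model to the next iterate
and use it there as a prior for noisy data. We use this principle to determine
the evaluation complexity of finding stationary points under noise. Let
$f:\R^n\to\R$ have a Lipschitz gradient, H\"older smoothness of order
$\beta\ge2$ with constant $L$, and initial optimality gap at most $D$. Let each
evaluation carry independent Gaussian noise of variance $\sigma^2>0$, and let
these parameters be known. For every $n\ge27$ and all sufficiently small
$\varepsilon$, the minimax number of evaluations needed to obtain
$\|\nabla f\|\le\varepsilon$ with probability $1/2$ is
\[
 \Theta\bigl(n^2\sigma^2D\,L^{3/(\beta-1)}\,\varepsilon^{-3\beta/(\beta-1)}\bigr),
\]
with constants that depend only on $\beta$. The order is
$n^2\varepsilon^{-6}$ for Lipschitz gradients and $n^2\varepsilon^{-9/2}$ for
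Lipschitz Hessians. The upper bound is attained by TP-TR (Transported-Prior
Trust-Region), a fixed-radius method with $O(n)$ evaluations per iteration. It
improves the rate known for kernel-based gradient-free descent for every
$\beta>2$. The lower bound covers all adaptive randomized methods, and the
dimension need not grow as $\varepsilon\to0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In derivative-free optimization (DFO), an algorithm learns about its objective
from function values alone. We study the problem
\begin{equation}
 \min_{x\in\R^n}f(x),
\end{equation}
where $f$ is smooth and possibly nonconvex, and each evaluation returns $f(x)$
plus fresh random noise. This is the situation of a physical experiment, or of
a simulator whose random seed cannot be reused. The goal is a point with
$\|\nabla f(x)\|\le\varepsilon$, and the cost is the number of evaluations.

\subsection{Prior models under noise}

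A noisy value says little by itself, so there is good reason to retain earlier
information. Powell's NEWUOA retains it through a least-change model update
\cite{powell}. The BUP-TR framework of Hu, Xie, Yuan and Zhang \cite{buptr}
gives such updates a Bayesian form. The last accepted model is transported to
the new center, which yields the prior gradient
\begin{equation}\label{eq:buptransport}
 g^\pi_{k+1}=g_k+H_k(x_{k+1}-x_k).
\end{equation}
The next model is a maximum a posteriori (MAP) estimate. For noisy data those
authors propose a \emph{soft-MAP} estimate, which balances a least-squares fit
against the distance to the prior.

Their experiments show a large gain in robustness over NEWUOA under noise.
Their theory, however, concerns exact values and assumes an accurate prior, and
it leaves the soft-MAP analysis and parameter choice open. This raises two
questions. How many evaluations does a method with a transported prior need?
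Could some other use of the data do better?

\subsection{The evaluation complexity}

We answer both questions for a simple method of this kind. Suppose that $f$ has
H\"older smoothness $\beta\ge2$ with constant $L$, that $\nabla f$ is
$L_g$-Lipschitz, and that $f(0)-\inf f\le D$. Put
\begin{equation}\label{eq:heps}
 h_\varepsilon:=\max\bigl\{(\varepsilon/L)^{1/(\beta-1)},\ \varepsilon/L_g\bigr\}.
\end{equation}
Let $N^\star(\varepsilon)$ be the minimax number of evaluations under Gaussian
noise of variance $\sigma^2$. For $n\ge27$ and
$D\ge C\varepsilon h_\varepsilon$, we prove that
\begin{equation}\label{eq:main}
 c\,\frac{n^2\sigma^2D}{(\varepsilon h_\varepsilon)^3}
 \ \le\ N^\star(\varepsilon)\ \le\
 C\Bigl(\frac{n^2\sigma^2D}{(\varepsilon h_\varepsilon)^3}
        +\frac{nL_gD}{\varepsilon^2}\Bigr),
\end{equation}
where $c,C>0$ depend only on $\beta$. The two sides have the same order when
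$n\sigma^2\ge L_g\varepsilon h_\varepsilon^3$. For fixed $\sigma>0$, this
holds for all small $\varepsilon$.

The main term is a product. A descent path with slope $\varepsilon$ can contain
$D/(\varepsilon h_\varepsilon)$ segments of length $h_\varepsilon$, and finding
the direction of one segment costs
$n^2\sigma^2/(\varepsilon h_\varepsilon)^2$ evaluations. A transported prior
lets the method pay this price once per segment, even when large curvature
forces many short steps within the segment. The lower bound says that no method
can avoid paying it on a constant fraction of the segments.

\subsection{Related work}

High-order differences for noisy optimization go back to Fabian \cite{fabian}
and Polyak and Tsybakov \cite{pt}. For convex objectives, Shamir \cite{shamir}
established a quadratic dependence on dimension; see \cite{loginov} for recent
work under higher smoothness. Noisy global minimization of H\"older functions
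is treated in \cite{paquier}.

The closest result on our problem that we know of is due to Akhavan, Chzhen,
Pontil and Tsybakov \cite{acpt}. Under a more permissive noise model, they
bound the expected squared gradient after $N$ evaluations by
$O((n^2/N)^{(\beta-1)/(2\beta-1)})$. Table~\ref{tab:rates} compares the
resulting complexity with \eqref{eq:main}. For stochastic trust-region methods
without common random numbers, Ha, Shashaani and Pasupathy \cite{hsp} obtain
$\widetilde O(\varepsilon^{-6})$.

\begin{table}[t]
\centering\small
\caption{Evaluations for small $\varepsilon$, with $\sigma,L,L_g,D$ fixed. The
lower bounds in the last row assume Gaussian noise and $n\ge27$.}
\label{tab:rates}
\begin{tabular}{@{}llll@{}}
\toprule
 & Lipschitz gradient & Lipschitz Hessian & General $\beta\ge2$\\
\midrule
Akhavan et al.\ \cite{acpt} & $O(n^2\varepsilon^{-6})$ & $O(n^2\varepsilon^{-5})$
 & $O(n^2\varepsilon^{-4-2/(\beta-1)})$\\
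This paper & $\Theta(n^2\varepsilon^{-6})$ & $\Theta(n^2\varepsilon^{-9/2})$
 & $\Theta(n^2\varepsilon^{-3-3/(\beta-1)})$\\
\bottomrule
\end{tabular}
\end{table}

Our upper bound combines existing ideas. When stochastic gradients are
available, past estimates can be transported by extrapolation
\cite{arnold,cm} or by Hessian--vector products \cite{hvp}. He \cite{he} uses
several extrapolated points to exploit higher smoothness. Our update is a
function-value counterpart of these schemes, with the normalized steps of
\cite{cm}. Random orthogonal stencils appear in \cite{kozak}, and Poincar\'e's
inequality is applied to difference estimators in \cite{acpt}.

The lower bound is the main new argument. The standard constructions
\cite{carmon,arjevani} use a dimension polynomial in $1/\varepsilon$. For exact
gradient and Hessian queries, \cite{wu} works in logarithmic dimension. In
fixed dimension, hidden paths have been used with exact oracles
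\cite{vavasis,bm,hz}, including a recursive path for box-constrained problems
\cite{box}. We borrow the hidden path from this literature, and a coordinate
that serves as a clock from \cite{zhang}. Bounding mutual information by Fisher
information is an idea of Efroimovich; see \cite{aras}.

\subsection{Contributions and organization}

\begin{itemize}[leftmargin=2em]
\item \emph{A soft-MAP method without a prior-accuracy assumption.}
For $n\ge2$ and centered noise of bounded variance, TP-TR attains the upper
bound in \eqref{eq:main}. Its prior precision is an explicit function of the
problem parameters.

\item \emph{Hard instances for noisy evaluations in fixed dimension.}
Noise makes large features of $f$ cheaper to detect than small ones. We build a
hierarchy of basins in which each large feature is too hard to locate to
provide a shortcut.

\item \emph{A matching lower bound.}
For $n\ge27$ and Gaussian noise, we obtain the lower bound in \eqref{eq:main}
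for all adaptive randomized methods, with no logarithmic loss.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:method} describes
the method, and Section~\ref{sec:upper} bounds its cost.
Section~\ref{sec:lower} gives the lower bound. The longer proofs are in the
appendices.

\section{Noisy Evaluation Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Vectors carry the Euclidean norm, and matrices and higher derivatives carry the
induced operator norm. We fix $\beta\ge2$ and set $q:=\lceil\beta\rceil-1$. The
letters $c,C$ denote positive constants that depend at most on $\beta$ and may
change from line to line.

\subsection{Objective and noise}

\begin{assumption}[Smoothness and optimality gap]\label{as:f}
The function $f\in C^q(\R^n)$ satisfies $f(0)-\inf f\le D$ and, for all $x,z$,
\[
 \|\nabla f(x)-\nabla f(z)\|\le L_g\|x-z\|,\qquad
 \|\nabla^qf(x)-\nabla^qf(z)\|\le L\|x-z\|^{\beta-q}.
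\]
For $\beta=2$ we take $L=L_g$.
\end{assumption}

The case $\beta=3$ is that of a Lipschitz Hessian.

\begin{assumption}[Evaluation noise]\label{as:noise}
An evaluation at $x$ returns $\widetilde f(x)=f(x)+\xi$. Conditionally on
everything generated before the response, $\xi$ has mean zero and variance at
most $\sigma^2$.
\end{assumption}

\subsection{Evaluation accounting}

A \emph{method} chooses each query point, and finally its output $\widehat x$,
as a measurable function of the earlier responses and an independent random
seed. It may know all the parameters, query anywhere, and use unlimited
computation. We define $N^\star(\varepsilon)$ as the least $N$ for which some
method with $N$ evaluations satisfies
\[
 \PP\bigl(\|\nabla f(\widehat x)\|\le\varepsilon\bigr)\ge\tfrac12
\]
for every $f$ obeying Assumption~\ref{as:f}, when the errors are independent
$\mathcal N(0,\sigma^2)$ variables.

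\subsection{Inequalities on the sphere}

Let $u$ be uniform on the unit sphere of $\R^{d+1}$, where $d\ge1$. For smooth
$\psi$ and smooth positive $p$, the Poincar\'e and logarithmic Sobolev
inequalities \cite{bgl} state that
\begin{align}
 \operatorname{Var}\psi(u)&\le\frac1d\,\E\|\nabla\psi(u)\|^2,\label{eq:poincare}\\
 \E\Bigl[p(u)\log\frac{p(u)}{\E p(u)}\Bigr]
 &\le\frac1{2d}\,\E\frac{\|\nabla p(u)\|^2}{p(u)}.\label{eq:lsi}
\end{align}
We also use the bound
\begin{equation}\label{eq:cap}
 \PP(\|u-z\|\le\delta)\le\delta^d\qquad(z\in\R^{d+1},\ \delta>0).
\end{equation}
Indeed, this cap lies on the boundary of the convex set
$B(0,1)\cap B(z,\delta)$, whose surface area is at most that of $B(z,\delta)$.

\section{Prior-Regularized Model Construction in TP-TR}\label{sec:method}

The method keeps a linear model with gradient $g_k$. It uses a sampling radius
$h$ and a smaller trust-region radius $\Delta=\alpha h$, where
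$0<\alpha\le1/2$.

\subsection{The sampling stencil}

Let $\lambda_1,\dots,\lambda_q$ be the Lagrange polynomials of degree $q-1$ for
the nodes $1,\dots,q$. A \emph{stencil call} at $x$ draws a fresh, uniformly
random orthonormal basis $u_1,\dots,u_n$ and returns
\begin{equation}\label{eq:stencil}
 G(x):=\sum_{i=1}^nu_i\sum_{j=1}^q\lambda_j(0)\,
 \frac{\widetilde f(x+jhu_i)-\widetilde f(x-jhu_i)}{2jh}.
\end{equation}
One call uses $2qn$ evaluations.

\subsection{Transport and the soft-MAP update}

The linear model is minimized over the trust region by the step $\Delta v_k$,
where $v_k=-g_k/\|g_k\|$. If $g_k=0$, we take any unit vector for $v_k$. We
estimate the gradient at $x_k+\tau hv_k$ by
\begin{equation}\label{eq:line}
 \widehat g_k(\tau):=\sum_{j=1}^q\lambda_j(\tau)\,G(x_k+jhv_k).
\end{equation}
The prior at $x_{k+1}=x_k+\Delta v_k$ is
\begin{equation}\label{eq:prior}
 g_{k+1}^\pi:=g_k+\widehat g_k(\alpha)-\widehat g_k(0).
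\end{equation}
This is the analogue of \eqref{eq:buptransport}, with the change of gradient
along the step measured afresh. The measurement is made at the scale $h$, so
its noise enters \eqref{eq:prior} with a factor of order $\alpha$.

With the scalar prior precision $\alpha^{-1}-1$, the soft-MAP estimate is
\begin{equation}\label{eq:map}
\begin{aligned}
 g_{k+1}&:=\argmin_g\ \tfrac12\|g-\widehat g_k(\alpha)\|^2
          +\tfrac12(\alpha^{-1}-1)\|g-g_{k+1}^\pi\|^2\\
 &\phantom{:}=(1-\alpha)g_{k+1}^\pi+\alpha\,\widehat g_k(\alpha).
\end{aligned}
\end{equation}

\subsection{The TP-TR algorithm}

Algorithm~\ref{alg} collects these steps. Unlike BUP-TR, it has a fixed radius,
performs no acceptance test, and stores no Hessian. Our upper bound concerns
this algorithm and makes no claim about the implementation in \cite{buptr}.

\begin{algorithm}[ht]
\caption{TP-TR}\label{alg}
\begin{algorithmic}[1]
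\Require Sampling radius $h>0$, gain $\alpha\in(0,1/2]$, iteration count $K$.
\State Set $x_0=0$ and $\Delta=\alpha h$.
\State Let $g_0$ be the average of $\lceil1/\alpha\rceil$ stencil calls at $x_0$.
\For{$k=0,\dots,K-1$}
\State Compute $v_k$ from $g_k$ and set $x_{k+1}=x_k+\Delta v_k$.
\State Form $\widehat g_k$ by \eqref{eq:line}, using $q$ stencil calls.
\State Form the prior by \eqref{eq:prior} and compute $g_{k+1}$ by \eqref{eq:map}.
\EndFor
\State \Return a uniformly random element $\widehat x$ of $(x_0,\dots,x_{K-1})$.
\end{algorithmic}
\end{algorithm}

\section{Model Accuracy and Evaluation Complexity}\label{sec:upper}

\begin{lemma}[Accuracy of the recursive model]\label{lem:accuracy}
Let $n\ge2$, and let Assumptions~\ref{as:f} and~\ref{as:noise} hold. Then, for
every $k$,
\[
 \bigl(\E\|g_k-\nabla f(x_k)\|^2\bigr)^{1/2}
 \le C\Bigl(Lh^{\beta-1}+\frac{\sigma\sqrt{\alpha n}}{h}\Bigr).
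\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:accuracy}.
\end{proof}

\begin{theorem}[Evaluation complexity of TP-TR]\label{thm:upper}
Let $n\ge2$ and $D\ge\varepsilon h_\varepsilon$, and let
Assumptions~\ref{as:f} and~\ref{as:noise} hold. With the parameters chosen in
the proof, Algorithm~\ref{alg} satisfies
$\E\|\nabla f(\widehat x)\|\le\varepsilon/2$ and uses at most
\[
 C\Bigl(\frac{n^2\sigma^2D}{(\varepsilon h_\varepsilon)^3}
 +\frac{nL_gD}{\varepsilon^2}\Bigr)
\]
evaluations. In particular, this quantity bounds $N^\star(\varepsilon)$.
\end{theorem}

\begin{proof}
If the second term in \eqref{eq:heps} is the larger, run the method with
$(\beta,L)$ replaced by $(2,L_g)$. We may therefore assume that
$Lh_\varepsilon^{\beta-1}=\varepsilon\le L_gh_\varepsilon$. Set
\[
 h=c_1h_\varepsilon,\qquad
 \alpha=c_2\min\Bigl\{\frac{\varepsilon}{L_gh_\varepsilon},
 \frac{\varepsilon^2h_\varepsilon^2}{n\sigma^2}\Bigr\},\qquad
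 K=\Bigl\lceil\frac{8D}{\varepsilon\Delta}\Bigr\rceil .
\]
Write $e_k=g_k-\nabla f(x_k)$. Choose first $c_1$ and then $c_2$ small enough,
depending only on $\beta$. Then $\alpha\le1/2$ and
$L_g\Delta\le\varepsilon/4$, and Lemma~\ref{lem:accuracy} gives
$\E\|e_k\|\le\varepsilon/8$.

We have $\nabla f(x_k)^\top v_k\le-\|g_k\|+\|e_k\|
\le-\|\nabla f(x_k)\|+2\|e_k\|$. Hence
\[
 f(x_{k+1})\le f(x_k)-\Delta\|\nabla f(x_k)\|+2\Delta\|e_k\|+\tfrac12L_g\Delta^2.
\]
Summing over $k$ and taking expectations gives
\[
 \E\|\nabla f(\widehat x)\|\le\frac{D}{K\Delta}+\frac\varepsilon4
 +\frac\varepsilon8\le\frac\varepsilon2 .
\]
The number of evaluations is
$2qn(\lceil1/\alpha\rceil+qK)\le CnD/(\alpha\varepsilon h_\varepsilon)$, which
is at most the stated bound. The last assertion follows from Markov's
inequality.
\end{proof}

\begin{remark}[Role of the transport]
With the untransported prior $g^\pi_{k+1}=g_k$, each step adds an error of size
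up to $L_g\Delta$. The same analysis then requires
$\Delta\lesssim\alpha\varepsilon/L_g$ in place of $\Delta=\alpha h$, and it
yields the first row of Table~\ref{tab:rates}.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

Throughout this section $n\ge27$. We write $x=(t,y)\in\R\times\R^{n-1}$ and
call $t$ the \emph{time}. The hard function decreases with time inside a tube
around a random path $y=\gamma(t)$. Outside the tube, descent leads back to an
earlier point of the path.

Smoothness forces a deep tube to be wide, and a wide, deep tube is cheap to
follow under noise. We therefore let the tube open repeatedly into a basin,
inside which it starts again with zero relative depth. The tube leaves each
basin through a small exit in a random position. Until
Theorem~\ref{thm:lower}, no constant depends on $\beta$.

\subsection{Blocks and the hidden path}

Fix a smooth nondecreasing $\theta:\R\to[0,1]$ that equals $0$ on
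$(-\infty,1/8]$ and $1$ on $[7/8,\infty)$. We require $\theta'\le2$ everywhere,
and $\theta'\ge1$ wherever $1/8\le\theta\le7/8$. A slightly mollified ramp of
slope $2$ has these properties. Put
\[
 \eta(t):=\int_{-\infty}^t\theta,\qquad
 \chi(z):=1-\theta(\|z\|-1),\qquad
 \langle y\rangle:=\sqrt{1+\|y\|^2}.
\]
Thus $t-1\le\eta(t)\le t$ for $t\ge0$. Also, $\chi(z)=1$ for $\|z\|\le1$ and
$\chi(z)=0$ for $\|z\|\ge2$. Define the scales and counts
\begin{gather*}
 \rho_0:=2^{16},\qquad \rho_{k+1}:=\rho_k^{5/4},\qquad \ell_k:=8\rho_{k+2},\\
 J_0:=0,\quad M_0:=1,\qquad
 J_k:=\Bigl\lfloor\frac{\rho_k^2}{\rho_0^2M_{k-1}}\Bigr\rfloor,\quad
 M_k:=J_kM_{k-1}\quad(k\ge1).
\end{gather*}
Note that $\rho_{k+1}\ge16\rho_k$.

A \emph{block} $B$ of level $k$ has a time interval $I_B=[a_B,b_B)$, a center
$c_B\in\R^{n-1}$, and $J=J_k$ children of level $k-1$. It also has
\emph{stations}
\[
 z_{B,j}:=c_B+\tfrac12\rho_{k+2}\,u_{B,j},\qquad j=1,\dots,J+1.
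\]
All the \emph{directions} $u_{B,j}$ are independent and uniform on the unit
sphere of $\R^{n-1}$. The interval $I_B$ is divided, in this order, into
\[
 \text{rest},\ \ \text{move }1,\ \ \text{child }1,\ \ \dots,\ \
 \text{move }J,\ \ \text{child }J,\ \ \text{move }J+1,\ \ \text{closing}.
\]
The rest, each move, and the closing have length $\ell_k$. We define the path
$\gamma(t)$ and the tube radius $r(t)$ as follows.
\begin{itemize}[leftmargin=2em]
\item During the rest, $(\gamma,r)=(c_B,\rho_k)$.
\item Suppose that move $j$ starts at time $t_0$ from the position $z'$. With
$\vartheta=\theta((t-t_0)/\ell_k)$,
\begin{equation}\label{eq:move}
 \gamma(t)=(1-\vartheta)z'+\vartheta z_{B,j},\qquad
 r(t)=(1-\vartheta)\rho_k+\vartheta\rho_{k+1}.
\end{equation}
\item Child $j$ has center $z_{B,j}$, and the definition is recursive there.
The child ends at its own last station, with $r=\rho_k$.
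\item During the closing, $(\gamma,r)=(z_{B,J+1},\rho_{k+1})$.
\end{itemize}
The path is smooth. The radius is smooth except at the start of each child,
where it jumps down. All time intervals are deterministic. A block of level $0$
is called a \emph{leaf}. A block of level $k$ contains $M_k$ leaves, and we
denote its length by $T_k$.

The outermost block, the \emph{root}, has a level $k_*\ge1$ and may have any
number $J\in\{1,\dots,J_{k_*}\}$ of children. It has center $0$, occupies
$[0,T)$, and contains $M=JM_{k_*-1}$ leaves. We extend its rest to all $t<0$
and its closing to all $t\ge T$, and we set $I_\rt=\R$ and $a_\rt=0$.

\begin{lemma}[Size of the construction]\label{lem:size}
We have $M_k\le\rho_k^2$, $T_k\le C\rho_k^2$, and $T\le CM$. For every real
$\overline M\ge1$, the root can be chosen so that
$\overline M/2\le M\le\overline M$.
\end{lemma}

\begin{proof}
By induction, $J_k\ge1$ for $k\ge1$, and
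$\rho_k^2/(2\rho_0^2)\le M_k\le\rho_k^2/\rho_0^2$. A block of level $k$ with
$J\ge1$ children has length $JT_{k-1}+(J+3)\ell_k$. Its length per leaf
therefore exceeds $T_{k-1}/M_{k-1}$ by at most
\[
 4\ell_k/M_{k-1}\le C\rho_{k-1}^{125/64-2}=C\rho_{k-1}^{-3/64}.
\]
These terms are summable, so the length per leaf is bounded. For the last
claim, choose $k_*$ with $M_{k_*-1}\le\overline M<M_{k_*}$, and take
$J=\lfloor\overline M/M_{k_*-1}\rfloor$.
\end{proof}

\subsection{The hard function}

Define the \emph{floor} $F$ and the \emph{cone} $P_B$ of a block $B$ by
\[
 F(t,y):=-t+2\eta(t-T)+\langle y-\gamma(t)\rangle,\qquad
 P_B(t,y):=-t+2\eta(t-a_B)+\langle y-c_B\rangle .
\]
Let $B$ be a block of level $k$ other than the root. Write $B^+$ for its parent
and $t_0$ for the start of its closing. Put
\[
 w_B(t):=\mathbf 1_{I_B}(t)\Bigl(1-\theta\Bigl(\frac{t-t_0}{\ell_k}\Bigr)\Bigr),
 \qquad
 \chi_B(y):=\chi\Bigl(\frac{y-c_B}{\rho_{k+2}}\Bigr),\qquad
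 \chi_\gamma(t,y):=\chi\Bigl(\frac{y-\gamma(t)}{r(t)}\Bigr).
\]
The background $A$ and the hard function $\varphi$ are
\begin{equation}\label{eq:hard}
 A:=P_\rt+\sum_{B\ne\rt}w_B\chi_B\,(P_B-P_{B^+}),\qquad
 \varphi:=(1-\chi_\gamma)A+\chi_\gamma F .
\end{equation}

\begin{lemma}[Regularity and stationary points]\label{lem:regular}
For every choice of the directions, $\varphi$ is infinitely differentiable and
has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em,nosep]
\item For each $j\ge2$, $\|\nabla^j\varphi\|\le C_j$, where $C_j$ depends only
on $j$.
\item $\varphi(0)-\inf\varphi\le T+1$.
\item $\|\nabla\varphi(t,y)\|\ge1/5$ whenever $\|y-\gamma(T)\|>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

\subsection{Cutting the path at a leaf}

Fix a leaf $E$. Let $E=B_0,B_1,\dots,B_{k_*}$ be the blocks that contain it,
indexed by level. Each direction belongs to one move. We call a direction
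\emph{earlier} if its move precedes $I_E$, and \emph{hidden} otherwise. In
particular, the single direction $u_E$ of $E$ is hidden.

We erase everything that is created after $E$ by setting
\[
 \varphi^E:=
 \begin{cases}
 \varphi, & t<b_E,\\[2pt]
 P_\rt+\sum_{k<k_*}w_{B_k}\chi_{B_k}(P_{B_k}-P_{B_{k+1}}), & t\ge b_E.
 \end{cases}
\]
This function serves only to generate comparison data, so it need not be
continuous in $t$.

\begin{lemma}[Effect of a cut]\label{lem:cut}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em,nosep]
\item The function $\varphi^E$ depends only on the earlier directions and on
$u_E$. It is smooth in $u_E$, and
$\|\nabla_{u_E}\varphi^E(t,y)\|\le C\,\mathbf 1_{I_E}(t)$.
\item Fix the earlier directions and a point $x=(t,y)$ with $t\ge b_E$. Let $k$
be the least index with $t\in I_{B_k}$. Averaging over the hidden directions,
\[
 \E\bigl(\varphi(x)-\varphi^E(x)\bigr)^2\le C\,2^{-n}\rho_k^{-9/4}.
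\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

A method with a small budget must spend few evaluations near some leaf. Part
(a) then prevents it from learning the direction of that leaf. Part (b)
prevents it from picking up the path at any later time.

\begin{proposition}[Cost of locating the endpoint]\label{prop:info}
Suppose that a method makes $N\le c\,n^2s^2M$ evaluations of the random
function $\varphi$, with independent $\mathcal N(0,s^2)$ errors, and returns
$(\widehat t,\widehat y)$. Then
\[
 \PP\bigl(\|\widehat y-\gamma(T)\|\le1\bigr)\le1/5 .
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:info}.
\end{proof}

\subsection{The minimax complexity}

\begin{theorem}[Lower bound]\label{thm:lower}
For each $\beta\ge2$ there are $c,C>0$ with the following property. If
$n\ge27$, $\sigma>0$, and $D\ge C\varepsilon h_\varepsilon$, then
\[
 N^\star(\varepsilon)\ge c\,\frac{n^2\sigma^2D}{(\varepsilon h_\varepsilon)^3}.
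\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:regular}(a), $\nabla\varphi$ is $C$-Lipschitz. For $q\ge2$,
the bounds on $\nabla^q\varphi$ and $\nabla^{q+1}\varphi$ also show that
$\nabla^q\varphi$ is H\"older continuous with exponent $\beta-q$ and constant
$C$. Set
\[
 f(x):=6\varepsilon H\,\varphi(x/H),\qquad H:=C'h_\varepsilon .
\]
The two smoothness constants of $f$ are at most $C\varepsilon/H$ and
$C\varepsilon/H^{\beta-1}$. If $C'=C'(\beta)$ is large, they are at most $L_g$
and $L$, respectively.

By Lemmas~\ref{lem:size} and~\ref{lem:regular}(b), the gap of $f$ is at most
$C\varepsilon HM$. The hypothesis on $D$ lets us choose the root so that this
gap is at most $D$ and $M\ge cD/(\varepsilon h_\varepsilon)$. Every realization
of $f$ then satisfies Assumption~\ref{as:f}.

A noisy evaluation of $f$ is equivalent to one of $\varphi$ with
$s=\sigma/(6\varepsilon H)$. If $\|\nabla f(\widehat x)\|\le\varepsilon$, then
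$\|\nabla\varphi(\widehat x/H)\|\le1/6$. By Lemma~\ref{lem:regular}(c), the
$y$-component of $\widehat x/H$ is then within distance $1$ of $\gamma(T)$. By
Proposition~\ref{prop:info}, a method with at most $c\,n^2s^2M$ evaluations
succeeds with probability at most $1/5$ on average, and hence on some
realization. Substituting $s$ and $M$ gives the result.
\end{proof}

\begin{corollary}[Minimax evaluation complexity]\label{cor:main}
Let $n\ge27$, $D\ge C\varepsilon h_\varepsilon$, and
$n\sigma^2\ge L_g\varepsilon h_\varepsilon^3$. Then
$N^\star(\varepsilon)=\Theta\bigl(n^2\sigma^2D/(\varepsilon h_\varepsilon)^3\bigr)$,
and TP-TR attains this order. In particular, for fixed positive
$\sigma,L,L_g,D$ there is an $\varepsilon_0>0$ such that
\[
 N^\star(\varepsilon)=\Theta\bigl(n^2\sigma^2D\,L^{3/(\beta-1)}
 \varepsilon^{-3\beta/(\beta-1)}\bigr)
 \qquad\text{for all } n\ge27,\ \ 0<\varepsilon\le\varepsilon_0 .
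\]
The implied constants depend only on $\beta$.
\end{corollary}

\begin{proof}
The condition on $n\sigma^2$ makes the first term in Theorem~\ref{thm:upper}
the larger one, and Theorem~\ref{thm:lower} matches it. For small
$\varepsilon$, both conditions hold for all $n$, and
$h_\varepsilon=(\varepsilon/L)^{1/(\beta-1)}$.
\end{proof}

\section{Conclusion}

In every dimension $n\ge27$, and once Gaussian noise dominates the cost, we
have determined the evaluation complexity of finding a stationary point up to a
constant depending on the smoothness order. A transported prior with a scalar
precision attains it. In this regime, richer models and more elaborate
precision matrices can improve the worst case only by a constant factor.

The lower bound does not cover $n\le26$, and we have not optimized the
threshold. We do not claim that the noise-free term $nL_gD/\varepsilon^2$ is
sharp. The method also needs the problem parameters, and we have not tested it
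numerically. A natural next question is whether an acceptance test and an
adaptive precision can attain the same order without those parameters.

\appendix
\section*{Technical Appendices}

\section{Proof of Lemma~\ref{lem:accuracy}}\label{app:accuracy}

Taylor's theorem and Assumption~\ref{as:f} give
\begin{equation}\label{eq:taylor}
 \nabla f(x+z)=Q_x(z)+R_x(z),\qquad \|R_x(z)\|\le L\|z\|^{\beta-1},
\end{equation}
where $Q_x$ is a polynomial of degree at most $q-1$ with
$Q_x(0)=\nabla f(x)$.

\emph{Step 1: error of one stencil call.}
For $u\in\R^n$, define
\[
 \psi(u):=\sum_{j=1}^q\lambda_j(0)\frac{f(x+jhu)-f(x-jhu)}{2jh}
 -u^\top\nabla f(x).
\]
Interpolation at $1,\dots,q$ is exact for $\tau\mapsto Q_x(\pm\tau hu)$.
Differentiating in $u$ therefore gives
\[
 \nabla\psi(u)=\tfrac12\sum_j\lambda_j(0)\bigl(R_x(jhu)+R_x(-jhu)\bigr).
\]
On the unit sphere, this has norm at most $CLh^{\beta-1}$. The function $\psi$
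is odd, so its spherical mean is zero. By \eqref{eq:poincare},
$\E\psi(u_i)^2\le CL^2h^{2\beta-2}/(n-1)$.

Write $G(x)=\nabla f(x)+b+\zeta$, where $b=\sum_i\psi(u_i)u_i$ and $\zeta$
collects the evaluation errors. Conditionally on everything before the call,
\begin{equation}\label{eq:call}
 \E\|b\|^2=\sum_i\E\psi(u_i)^2\le CL^2h^{2\beta-2},\qquad
 \E\zeta=0,\qquad \E\|\zeta\|^2\le Cn\sigma^2/h^2 .
\end{equation}
In particular, the vectors $\zeta$ from different calls are orthogonal in
$L^2$.

\emph{Step 2: the error recursion.}
Equations \eqref{eq:prior} and \eqref{eq:map} give
\[
 g_{k+1}=(1-\alpha)g_k+\widehat g_k(\alpha)-(1-\alpha)\widehat g_k(0).
\]
Let $\omega_j:=\bigl(\lambda_j(\alpha)-(1-\alpha)\lambda_j(0)\bigr)/\alpha$.
Then $|\omega_j|\le C$. Let $b_{k,j}$ and $\zeta_{k,j}$ be the errors of the
call at $x_k+jhv_k$, and put $e_k=g_k-\nabla f(x_k)$. Interpolation is exact
for $\tau\mapsto Q_{x_k}(\tau hv_k)$, so
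\[
 e_{k+1}=(1-\alpha)e_k+\alpha(\bar b_k+\bar\zeta_k),
\]
where
\[
 \bar b_k=\sum_j\omega_j\bigl(R_{x_k}(jhv_k)+b_{k,j}\bigr)
 -\alpha^{-1}R_{x_k}(\alpha hv_k),\qquad
 \bar\zeta_k=\sum_j\omega_j\zeta_{k,j}.
\]
Since $\beta\ge2$, we have $\alpha^{\beta-2}\le1$. Thus \eqref{eq:taylor} and
\eqref{eq:call} give $\|\bar b_k\|_{L^2}\le CLh^{\beta-1}$. The vectors
$\bar\zeta_k$ are orthogonal in $L^2$ and satisfy
$\E\|\bar\zeta_k\|^2\le Cn\sigma^2/h^2$.

\emph{Step 3: summation.}
By \eqref{eq:call}, the initial average already satisfies the asserted bound.
Unrolling the recursion gives
\[
 e_k=(1-\alpha)^ke_0+\sum_{i<k}\alpha(1-\alpha)^{k-1-i}(\bar b_i+\bar\zeta_i).
\]
The weights in the sum add up to at most $1$, and their squares add up to at
most $\alpha$. Apply the triangle inequality to the terms $\bar b_i$ and
orthogonality to the terms $\bar\zeta_i$. \qed

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

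\subsection{A gradient bound on walls}

\begin{lemma}[Walls have no stationary points]\label{lem:wall}
Let $z(t)$ and $\varrho(t)\ge1$ be smooth, with $\|z'\|+2|\varrho'|\le1/2$. Let
$V(t,y)=v(t)+\langle y-z(t)\rangle$ with $|v'|\le1$. Suppose that a smooth
function $U$ satisfies
\[
 \partial_tU\ge1,\qquad\|\nabla_yU\|\le1,\qquad U-V\ge2\varrho
\]
on the shell $\varrho\le\|y-z\|\le2\varrho$. Put
$\kappa=\chi((y-z)/\varrho)$ and $\Psi=(1-\kappa)U+\kappa V$. Then
$\|\nabla\Psi\|\ge1/5$ on the shell.
\end{lemma}

\begin{proof}
Suppose first that $\kappa\le1/8$. Consider the vector
\[
 X=\bigl(1,\ z'+(\varrho'/\varrho)(y-z)\bigr),
\]
whose $y$-component has norm at most $1/2$. The derivative of $(y-z)/\varrho$
along $X$ is zero, so the same holds for $\kappa$. The derivatives of $U$ and
$V$ along $X$ are at least $1/2$ and $-3/2$. Hence
$X^\top\nabla\Psi\ge7/16-3/16=1/4$. Since $\|X\|\le\sqrt5/2$, the claim
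follows.

Otherwise, differentiate in the radial direction $(y-z)/\|y-z\|$. This
derivative of $\Psi$ is at least
\[
 -(1-\kappa)+\frac{\kappa}{\sqrt2}
 +\frac{U-V}{\varrho}\,\theta'\Bigl(\frac{\|y-z\|}{\varrho}-1\Bigr).
\]
If $1/8\le\kappa\le7/8$, the last term is at least $2$. If $\kappa\ge7/8$, the
first two terms add up to more than $2/5$, and the last is nonnegative.
\end{proof}

\subsection{Properties of the hard function}

\emph{Step 1: speed and nesting.}
In a block of level $k$, a move covers a distance of at most
$\rho_{k+2}+\rho_{k+1}/2$. Since $\theta'\le2$ and $\ell_k=8\rho_{k+2}$,
\begin{equation}\label{eq:speed}
 \|\gamma'\|+2|r'|\le1/2
\end{equation}
away from the jumps of $r$.

Let $\Omega_B:=\{y:\|y-c_B\|\le\rho_{k+2}\}$, so that $\chi_B=1$ on $\Omega_B$.
For the root, let $\Omega_B:=\R^{n-1}$. During the rest, the moves and the
closing of $B$, the support of $\chi_\gamma$ lies within distance
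$\rho_{k+2}/2+5\rho_{k+1}/2<\rho_{k+2}$ of $c_B$. The same is true of the
support of $\chi_{B'}$ for each child $B'$. All these supports thus lie in the
interior of $\Omega_B$.

\emph{Step 2: local forms.}
Fix $t$, and let $B$ be the lowest block with $t\in I_B$. Every strict ancestor
of $B$ other than the root has weight $w=1$ at time $t$. By Step~1, the sum in
\eqref{eq:hard} telescopes. For $y\in\Omega_B$ it gives
\begin{equation}\label{eq:formI}
 \varphi=(1-\chi_\gamma)A+\chi_\gamma F,\qquad A=w_BP_B+(1-w_B)P_{B^+},
\end{equation}
with $A=P_\rt$ if $B$ is the root. For $y\notin\Omega_B$, let $S$ be the
highest block with $t\in I_S$ and $y\notin\Omega_S$. Then
\begin{equation}\label{eq:formII}
 \varphi=P_{S^+}+w_S\chi_S\,(P_S-P_{S^+}).
\end{equation}

\emph{Step 3: heights.}
Let $B$ have level $k$, and let $B'$ be a child of $B$. Put
$d=a_{B'}-a_B\ge\ell_k$. By \eqref{eq:speed}, $\|c_B-c_{B'}\|\le d/2$. On
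$I_{B'}$, the difference $P_B-P_{B'}$ therefore lies between $2(d-1)-d/2$ and
$2d+d/2$. Hence
\begin{equation}\label{eq:height1}
 \ell_k\le P_B-P_{B'}\le3T_k\qquad(t\in I_{B'}).
\end{equation}
During the rest of $B$, we have $P_B-F=2\eta(t-a_B)$. Afterwards, the same
computation applies with $d=\min\{t,T\}-a_B$. For $t\in I_B$ we obtain
\begin{equation}\label{eq:height2}
 0\le P_B-F\le3T_k,\qquad\text{and }P_B-F\ge\ell_k\text{ after the rest of }B.
\end{equation}
By Step~2, $\varphi$ is a convex combination of $F$ and of cones whose
intervals contain $t$. Thus $\varphi\ge F\ge-T$. Since $\varphi(0)=1$, this
proves (b).

\emph{Step 4: smoothness.}
The ingredients of \eqref{eq:hard} are smooth except at the start of a child
$B'$ of a block $B$. Only points with $y\in\Omega_B$ are affected there. Just
before $a_{B'}$ we have $\chi_\gamma=\chi_{B'}$, so
\[
 \varphi=P_B+\chi_{B'}(F-P_B)\qquad\text{on }\Omega_B .
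\]
Just after $a_{B'}$ we have $P_{B'}=F$, and $\chi_{B'}=1$ on the support of
$\chi_\gamma$. The same formula therefore holds on both sides, and $\varphi$ is
smooth.

The derivatives of $\chi$, $\langle\cdot\rangle$, $F$ and the cones of each
positive order are bounded independently of $n$. In \eqref{eq:formI} and
\eqref{eq:formII}, cutoffs multiply differences of cones and the floor. We
claim that in each case there is a scale $\rho\ge1$ such that the differences
are $O(\rho^2)$ and the $j$th derivatives of the cutoffs are $O(\rho^{-j})$. We
use \eqref{eq:height1}, \eqref{eq:height2} and $T_k\le C\rho_k^2$.
\begin{itemize}[leftmargin=2em]
\item Consider \eqref{eq:formI} during a rest or a move at level $k$, and take
$\rho=\rho_k$. Here $A=P_B$ and $r\ge\rho_k$. The $i$th derivatives of $\gamma$
and $r$ are $O(\ell_k^{1-i})=O(\rho_k^{1-i})$ for $i\ge1$. The chain rule gives
the bound on $\chi_\gamma$.
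\item Consider \eqref{eq:formI} during a closing at level $k$, or
\eqref{eq:formII} with $S$ of level $k$, and take $\rho=\rho_{k+1}$. The
differences are at most $3T_{k+1}$. The spatial cutoffs have fixed centers and
fixed radii of at least $\rho_{k+1}$. The weight $w$ varies on the time scale
$\ell_k$.
\end{itemize}
Now apply Leibniz's rule. A term in which all $j$ derivatives fall on cutoffs
is $O(\rho^{2-j})$, and every other term is $O(1)$. This proves (a).

\emph{Step 5: the gradient.}
Again let $B$ be the lowest block with $t\in I_B$, and let $k$ be its level.

Suppose first that $\|y-\gamma(t)\|\le r(t)$. Then $\nabla\varphi=\nabla F$. If
$t\le T$, the derivative of $F$ along $(1,\gamma')$ is $-1$, so
$\|\nabla F\|\ge2/\sqrt5$. If $t>T$ and $\|y-\gamma(T)\|>1$, then
$\|\nabla_yF\|\ge1/\sqrt2$.

Suppose next that $\|y-\gamma(t)\|>r(t)$ and that the rest of $B$ is over.
Every cone in Step~2 then has time derivative $1$. Moreover, the weights are
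nonincreasing on their intervals. By \eqref{eq:height1}, it follows that
$\partial_tA\ge1$ for all $y$. This proves the bound outside the support of
$\chi_\gamma$. On the shell $r\le\|y-\gamma\|\le2r$, apply
Lemma~\ref{lem:wall} with $U=A$ and $V=F$. Its hypotheses follow from
\eqref{eq:speed}, \eqref{eq:formI} and $A-F\ge\ell_k\ge2r$.

Finally, suppose that $\|y-\gamma(t)\|>r(t)$ during the rest of $B$. For
$y\in\Omega_B$,
\[
 \varphi=-t+\langle y-c_B\rangle+2\eta(t-a_B)(1-\chi_\gamma),
\]
and the radial derivative is at least $1/\sqrt2$. This covers all $y$ if $B$ is
the root. Otherwise, on the shell $\rho_{k+2}\le\|y-c_B\|\le2\rho_{k+2}$, apply
Lemma~\ref{lem:wall} with $U=P_{B^+}$, $V=P_B$, $z=c_B$ and
$\varrho=\rho_{k+2}$. Here $U-V\ge\ell_{k+1}\ge2\varrho$ by
\eqref{eq:height1}. Beyond this shell, only strict ancestors of $B$ contribute,
and $\partial_t\varphi=1$. This proves (c). \qed

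\section{Proofs of the Information Bounds}

\subsection{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

\emph{Part (a).}
The centers of $B_0,\dots,B_{k_*}$ depend only on earlier directions. The same
holds for $\varphi(t,\cdot)$ when $t<a_E$. For $t\in I_E$, the only further
dependence is through $\gamma(t)=c_E+\frac12\vartheta\rho_2u_E$, where
$\vartheta\in[0,1]$ is determined by $t$. The background $A$ does not depend on
$u_E$ at these times, and $0\le A-F\le3T_1$ on the support of $\chi_\gamma$.
Differentiating \eqref{eq:hard} in $u_E$ gives the bound.

\emph{Part (b).}
Write $B=B_k$, and note that $k\ge1$. Put $\delta_k:=8\rho_k^{-1/4}\le1/2$. The
time $t$ comes after the child of $B$ that contains $E$. There are three cases,
and in each we use \eqref{eq:cap} with $d=n-2$. The steps cited below are those
of Appendix~\ref{app:regular}.

\emph{Case 1: $t$ lies in child $j$ of $B$.}
By Steps~1--3, $\varphi-\varphi^E$ vanishes unless
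$\|y-z_{B,j}\|\le2\rho_{k+1}$. On that ball, $F\le\varphi\le P_B=\varphi^E$, so
the difference is at most $3T_k$ in absolute value. The direction $u_{B,j}$ is
hidden. Hence the ball contains $y$ with probability at most
$(4\rho_{k+1}/\rho_{k+2})^{n-2}\le\delta_k^{n-2}$.

\emph{Case 2: $t$ lies in move $j$ of $B$.}
Here $j\ge2$ and $\varphi-\varphi^E=\chi_\gamma(F-P_B)$. This is at most $3T_k$
in absolute value, and it vanishes unless $\|y-\gamma(t)\|\le2r(t)$. The move
starts at the last station of child $j-1$. The direction $u'$ of that station
is hidden, and so is $u_{B,j}$. By \eqref{eq:move},
\[
 \gamma(t)=z+\tfrac12(1-\vartheta)\rho_{k+1}\,u'
 +\tfrac12\vartheta\rho_{k+2}\,u_{B,j},
\]
where $z$ depends on neither direction. Let $m$ be the larger of the two
coefficients. Then
\[
 2r(t)\le2\rho_k^{-1/4}\bigl((1-\vartheta)\rho_{k+1}+\vartheta\rho_{k+2}\bigr)
 \le\delta_km .
\]
Condition on all directions except the one with coefficient $m$. The
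probability that $\|y-\gamma(t)\|\le2r(t)$ is then at most $\delta_k^{n-2}$.

\emph{Case 3: $t$ lies in the closing of $B$.}
Now $\varphi-\varphi^E=\chi_\gamma(F-A)$, which is at most $3T_{k+1}$ in
absolute value. It vanishes unless $y$ is within $2\rho_{k+1}$ of the last
station of $B$. That station has a hidden direction, so the probability is at
most $\delta_{k+1}^{n-2}$.

In all cases, the expected square is at most $C\rho_i^4\delta_i^{n-2}$ for some
$i\in\{k,k+1\}$. Since $n\ge27$,
\[
 \rho_i^4\delta_i^{n-2}\le\rho_i^4\,\delta_i^{25}\,2^{27-n}
 \le C\,2^{-n}\rho_i^{-9/4}\le C\,2^{-n}\rho_k^{-9/4}.
\]
This proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:info}}\label{app:info}

Let $N\le c_0n^2s^2M$. The constant $c_0$ is chosen below, and no constant $C$
depends on it.

\emph{Step 1: choice of a leaf.}
Let $N_B$ be the number of queries whose time coordinate lies in $I_B$. For a
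leaf $E$ with containing blocks $B_0,\dots,B_{k_*}$, put
\[
 W_E:=\sum_{k=0}^{k_*}\rho_k^{-9/4}N_{B_k}.
\]
Blocks of the same level $k$ have disjoint intervals, and each contains at most
$\rho_k^2$ leaves. Therefore
\[
 \sum_EW_E\le N\sum_k\rho_k^{-1/4}\le N .
\]
Fix a leaf $E$ with $\E W_E\le N/M$, and put $\overline W:=100N/M$.

Modify the method so that it halts, and returns $0$, just before any query that
would make $W_E>\overline W$. This is possible because the intervals are
deterministic. By Markov's inequality, the modification changes a run on
$\varphi$ with probability at most $1/100$. From now on we consider the
modified method. Whatever responses it receives, it satisfies
\begin{equation}\label{eq:budget}
 W_E\le\overline W\le100c_0n^2s^2 .
\end{equation}

The \emph{transcript} consists of the seed and the responses. We use three
joint laws for the directions and the transcript. Under $\PP$, the responses
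are generated from $\varphi$. Under $\QQ$, they are generated from $\varphi^E$.
Under $\QQ_0$, we first sample from $\QQ$ and then replace the hidden
directions by independent copies.

\emph{Step 2: information about the leaf.}
Fix the seed and the earlier directions. Pad a halted run with pure noise, so
that the response vector $Y$ lies in $\R^N$. By Lemma~\ref{lem:cut}(a), its
density $p_u(Y)$ under $\QQ$ depends on the hidden directions only through
$u=u_E$. Each query $x_i$ is a function of the preceding responses, so
\[
 \nabla_u\log p_u(Y)=s^{-2}\sum_i\bigl(Y_i-\varphi^E(x_i)\bigr)\,
 \nabla_u\varphi^E(x_i),
\]
where the sum runs over the actual queries. The summands are martingale
differences. By Lemma~\ref{lem:cut}(a) and $N_E\le\rho_0^{9/4}\overline W$,
\[
 \E_\QQ\|\nabla_u\log p_u(Y)\|^2
 =s^{-2}\,\E_\QQ\sum_i\|\nabla_u\varphi^E(x_i)\|^2\le C\overline W/s^2 .
\]
Apply \eqref{eq:lsi} to $u\mapsto p_u(Y)$, with $d=n-2$. Integrate over $Y$,
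and then average over the seed and the earlier directions. The left side
becomes the Kullback--Leibler divergence of $\QQ$ from $\QQ_0$. Using
\eqref{eq:budget}, we obtain
\begin{equation}\label{eq:kl}
 \KL(\QQ\,\|\,\QQ_0)\le\frac{C\overline W}{ns^2}\le Cc_0n .
\end{equation}

\emph{Step 3: the erased part is rarely seen.}
Define
\[
 Z:=s^{-2}\sum_i\bigl(\varphi(x_i)-\varphi^E(x_i)\bigr)^2,\qquad
 \mathcal G:=\{Z>1/100\}\cup\{\|\widehat y-\gamma(T)\|\le1\}.
\]
Under $\QQ_0$, the hidden directions are independent of the transcript and the
earlier directions. Queries with $t<b_E$ contribute nothing to $Z$.
Lemma~\ref{lem:cut}(b) and \eqref{eq:budget} therefore give
\[
 \E_{\QQ_0}Z\le C\,2^{-n}\overline W/s^2\le Cc_0n^22^{-n}.
\]
The point $\gamma(T)$ is the last station of the root, and its direction is
hidden. By \eqref{eq:cap},
\[
 \QQ_0\bigl(\|\widehat y-\gamma(T)\|\le1\bigr)\le(2/\rho_2)^{n-2}\le2^{-n}.
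\]
For small $c_0$, Markov's inequality now gives
$\QQ_0(\mathcal G)\le2^{-n/2}$ for every $n\ge27$.

Data processing for the indicator of $\mathcal G$ yields
\[
 \QQ(\mathcal G)\log\frac1{\QQ_0(\mathcal G)}\le\KL(\QQ\,\|\,\QQ_0)+\log2 .
\]
Together with \eqref{eq:kl}, this shows that
$\QQ(\mathcal G)\le Cc_0+2/n\le1/10$ when $c_0$ is small enough.

\emph{Step 4: return to the true function.}
Fix the seed and all the directions. Stop the run just before the first query
that would raise the partial sum defining $Z$ above $1/100$. The stopped
transcript determines whether $\mathcal G$ occurs. Indeed, if the run is
stopped then $\mathcal G$ occurs, and otherwise the transcript is complete.

By the chain rule for Gaussian responses, the divergence between the laws of
the stopped transcript under $\PP$ and $\QQ$ is half the expected stopped sum.
It is therefore at most $1/200$. Pinsker's inequality bounds the total
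variation distance by $1/20$. Averaging gives
$\PP(\mathcal G)\le1/10+1/20$.

Finally, undo the modification of Step~1. The original method satisfies
\[
 \PP\bigl(\|\widehat y-\gamma(T)\|\le1\bigr)
 \le\frac1{10}+\frac1{20}+\frac1{100}<\frac15 .
\]
This completes the proof. \qed

\end{document}
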